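# HOW MANY PATHS DOES A SCENARIO TREE NEED? THE ROLE OF THE HORIZON FOR CONDITIONALLY LIPSCHITZ PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known nonparametric bounds for estimating a general process in nested distance require a number of sample paths that is exponential in the number $T$ of stages. We determine when this is avoidable. We consider processes with values in a cube whose transition laws, taken together, are $\gamma$-Lipschitz functions of the path in the $\ell_r$-sense. The error is the nested distance of order $r$ per stage, and a small accuracy $\varepsilon$ is fixed while $T$ grows. For $\gamma<1$ and $r\neq2$, the minimax number of paths is of order $\log T$. For $\gamma<1$ and $r=2$, it is polynomial in $T$, with degree of order $\varepsilon^{-2}$ (up to a factor $\log(1/\varepsilon)$ for vector-valued processes). For $\gamma=1$, it lies between $e^{cT}$ and $e^{CT\log T}$. For $\gamma>1$, its logarithm is of order $T^2$. No density, Markov property or stationarity is assumed. The upper bounds are attained by scenario trees, though not by a computationally efficient procedure.

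**Key words.** scenario trees, nested distance, sample complexity, metric entropy

**AMS subject classifications.** 90C15, 60B05, 62G05

## 1. Introduction.

A multistage stochastic program is usually solved on a scenario tree, and the tree has to be inferred from observed paths. Pflug and Pichler [19] showed that the empirical measure is unsuitable for this purpose, as it does not converge in nested distance. They also showed that smoothing restores convergence if the process has a regular density and Lipschitz transition laws. This opened a nonparametric route from data to trees. In applications, however, the number $T$ of stages is often large and the number $n$ of paths moderate. Whether the route can be taken then depends on how fast $n$ has to grow with $T$.

Subsequent work concerns mainly a fixed horizon. Glanzer, Pflug, and Pichler [13] give deviation bounds. Backhoff, Bartl, Beiglböck, and Wiesel [5] obtain the rate $n^{-1/(mT)}$ for Lipschitz transition laws in dimension $m\ge3$, and similar rates for $m=1,2$. Extensions to unbounded processes and smooth densities are in [1, 2]. For fixed smoothness, these bounds become informative only when $n$ is exponential in $T$. Better results use further structure, such as the Markov property [5], a given graphical model [8], or stationarity and decaying memory [3, 17]. The size of trees for a known process is studied in [20].

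In this paper we keep only the Lipschitz condition. We hold its constant $\gamma$ fixed as the horizon grows (Definition 2), and we measure the nested distance of order $r$ per stage. For processes in $[0,1]^m$, a fixed small accuracy $\varepsilon$, and large $T$, we prove the following bounds on the number of paths.

| | necessary | sufficient |
|---|---|---|
| $\gamma<1,\ r\ne2$ | $c\log T$ | $C_\varepsilon\log T$ |
| $\gamma<1,\ r=2$ | $T^{c/\varepsilon^2}$ | $T^{C\ell(\varepsilon)/\varepsilon^2}$ |
| $\gamma=1$ | $e^{cT}$ | $e^{CT\log T}$ |
| $\gamma>1$ | $e^{cT^2}$ | $e^{CT^2}$ |

Here and below, $\ell(\varepsilon):=1$ if $m=1$ and $\ell(\varepsilon):=\log(1/\varepsilon)$ otherwise. In the first two rows every stage has its own unknown transition law, which may depend on the entire history. Nevertheless the exponential dependence disappears. In the last row the problem is strictly harder than estimation in Wasserstein distance.

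The main difficulty is to show that there are few essentially different processes when $\gamma<1$. Related facts are known for functions under a fixed measure. Friedgut [12] proved that Boolean functions of small total influence essentially depend on few variables; see [4, 9] for versions with Lipschitz maps. Bizeul and Klartag [10] found the exponent $\varepsilon^{-2}$ for Lipschitz regression under Gaussian and certain other log-concave measures. Here the measure is unknown, possibly singular, and generated by the very functions to be approximated. We resolve this circularity by two constructions, one for $r=2$ and one for $r\neq2$. We also prove an oracle inequality in nested distance, which turns a count of processes into an estimator.

**Outline of the paper.** Section 2 introduces the setting and proves the lower bounds. Section 3 treats the selection of a model from data, and section 4 counts the models. Section 5 establishes the main result. Section 6 derives scenario trees and gives examples.

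## 2. The nested distance and conditionally Lipschitz processes.

**Convention in this paper.** The numbers $m\in\mathbb N$, $r\in[1,\infty)$, and $\gamma>0$ are fixed, and $T\ge2$. Constants $c,C>0$ depend on $m,r,\gamma$ only, while $C_\varepsilon$ and $T_0(\varepsilon)$ may also depend on $\varepsilon$.

The state space $\Xi=[0,1]^m$ carries the maximum norm $|\cdot|$, and $\mathsf d$ is the Wasserstein distance of order $r$ on $\Xi$. Recall that $\mathsf d^r$ is jointly convex and bounded by the total variation distance. For a path $x$ and for sequences $\mu,\nu$ of probability measures on $\Xi$ we set

$$\|x\|:=\Big(\frac1T\sum_{t=1}^T|x_t|^r\Big)^{1/r},\qquad \mathsf D(\mu,\nu):=\Big(\frac1T\sum_{t=1}^T\mathsf d(\mu_t,\nu_t)^r\Big)^{1/r}.$$

For a random path, $\|y\|_{L^r}:=(\mathbb E\|y\|^r)^{1/r}$. We write $[q]:=\{1,\dots,q\}$.

### 2.1. The nested distance.

A *process* $y$ consists of random elements $U_1,\dots,U_T$ of Polish spaces, which generate the filtration, and of values $y_t=y_t(U_{1:t})\in\Xi$. The conditional law of $y_t$ given $U_{1:t-1}$ is denoted by $\mathcal L_t(y)$. A law on $\Xi^T$ is regarded as a process with $U=y$.

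DEFINITION 1 (nested distance, cf. [18, 19]). *A coupling of two processes is* admissible *if, for every $t$, conditioning on the joint past $(U_{1:t-1},\tilde U_{1:t-1})$ gives $U_t$ the same law as conditioning on $U_{1:t-1}$, and likewise for $\tilde U_t$. The* nested distance *is*

$$\mathsf{dl}(y,\tilde y):=\inf\|y-\tilde y\|_{L^r},$$

*where the infimum is over all admissible couplings.*

The nested distance satisfies the triangle inequality [7, 18] and dominates the Wasserstein distance of the path laws.

*Remark* 1. If the objective of a multistage program is convex in the decisions and $L$-Lipschitz in the path, then its optimal value is $L$-Lipschitz for $\mathsf{dl}$ [19, Theorem 1]. An average of stage costs, each $L$-Lipschitz in the current state, is $L$-Lipschitz for $\|\cdot\|$. Our normalization thus controls the optimal cost per stage.

### 2.2. Models.

DEFINITION 2. *A* model *is a sequence $K=(K_1,\dots,K_T)$, where $K_t(x)$ is a probability measure on $\Xi$ that depends on $x\in\Xi^T$ only through $x_{1:t-1}$, such that*

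$$\mathsf D\big(K(x),K(x')\big)\le\gamma\,\|x-x'\|\qquad\text{for all }x,x'\in\Xi^T.\tag{1}$$

*The law with these transitions is $P_K$. The* sample complexity *$n(T,\varepsilon)$ is the least $n$ for which some estimator $\hat P$, based on $n$ independent paths from $P_K$, satisfies $\mathbb E\,\mathsf{dl}(P_K,\hat P)\le\varepsilon$ for every model $K$.*

*Remark* 2. For $r=1$, the Lipschitz condition of [19, Theorem 4] with constants $\gamma_t$ implies (1) with $\gamma=\sum_t\gamma_t$. Conversely, (1) implies that condition with $\gamma_t=\gamma$. In this case (1) says that moving one observation by $s$ moves all later transition laws by at most $\gamma s$ in total. It does not say which stages are affected.

We define the *defect* of a process $y$ with respect to $K$, and two amplification factors, by

$$\Delta(y,K):=\big\|\mathsf D(\mathcal L(y),K(y))\big\|_{L^r},\qquad \Gamma:=\sum_{j=0}^{T-1}\gamma^j,\qquad\bar\Gamma:=(1+\gamma)\Gamma .$$

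The second inequality below is a variant of a standard estimate (cf. [15, 19] and [5, Lemma 3.1]).

LEMMA 1. *For every process $y$ and every model $K$,*

$$\frac{\Delta(y,K)}{1+\gamma}\le\mathsf{dl}(y,P_K)\le\Gamma\,\Delta(y,K).$$

*Proof.* Consider an admissible coupling of $y$ and $\xi\sim P_K$. Given the joint past, $(y_t,\xi_t)$ couples $\mathcal L_t(y)$ and $K_t(\xi)$. Hence $\|\mathsf D(\mathcal L(y),K(\xi))\|_{L^r}\le\|y-\xi\|_{L^r}$, and (1) gives the first inequality.

For the second, couple $\mathcal L_t(y)$ and $K_t(\xi)$ optimally at every stage. This can be done measurably [22, Corollary 5.22]. Put $a_t^r:=\frac1T\sum_{s\le t}\mathbb E|y_s-\xi_s|^r$. Minkowski's inequality and (1), applied to the paths $y$ and $(\xi_{1:t-1},y_{t:T})$, give $a_t\le\Delta(y,K)+\gamma a_{t-1}$. Thus $a_T\le\Gamma\Delta(y,K)$. ∎

### 2.3. Lower bounds.

We have the following negative results.

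PROPOSITION 1. *There is $\varepsilon_0=\varepsilon_0(m,r,\gamma)>0$ such that, for $\varepsilon\le\varepsilon_0$ and $T\ge T_0(\varepsilon)$, the number $n(T,\varepsilon)$ is at least*

(i) *$c\log T$ if $\gamma<1$;*

(ii) *$T^{c/\varepsilon^2}$ if $\gamma<1$ and $r=2$;*

(iii) *$e^{cT}$ if $\gamma=1$;*

(iv) *$e^{cT^2}$ if $\gamma>1$.*

The proof uses two lemmas. The second rests on the counting of tree automorphisms, an idea from Vershik's theory of filtrations [21].

LEMMA 2. *Suppose that the laws $P_1,\dots,P_N$ of $N$ models have mutual nested distances above $4\varepsilon$, and that $P_j\le2^T\lambda$ for all $j$ and one probability measure $\lambda$. Then $n(T,\varepsilon)\ge(\log_2N-1)/T$.*

*Proof.* The events $B_j=\{\mathsf{dl}(P_j,\hat P)\le2\varepsilon\}$ are disjoint. By Markov's inequality, $\frac12\le P_j^{\otimes n}(B_j)\le2^{nT}\lambda^{\otimes n}(B_j)$. Sum over $j$. ∎

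LEMMA 3. *Let $q\ge2$, let $X,X'$ be uniform on $[q]^h$, and let $\mathcal Z$ be a finite set of at least $16q^2$ labels. There are $2^{q^h}$ maps $[q]^h\to\mathcal Z$ such that any two of them, $f$ and $f'$, satisfy $\Pr(f(X)\ne f'(X'))\ge\frac12$ under every admissible coupling of $X$ and $X'$.*

*Proof.* An admissible coupling assigns a doubly stochastic matrix to each pair of nodes of equal depth in the $q$-ary tree. By Birkhoff's theorem this matrix is the mean of a random permutation. Drawing these permutations independently shows that the coupling is a mixture of couplings $X'=\pi(X)$, where $\pi$ is an automorphism of the tree.

Put $w=q^h$. There are $(q!)^{(w-1)/(q-1)}\le q^w$ automorphisms. Hence, given $f$, at most $q^w2^w|\mathcal Z|^{w/2}$ maps $f'$ satisfy $f=f'\circ\pi$ on more than half of the leaves for some $\pi$. A greedy choice yields at least $(|\mathcal Z|^{1/2}/2q)^w\ge2^w$ maps. ∎

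*Proof of Proposition* 1. All constructions use only the first of the $m$ components. Unused components and stages are set to zero. In (i)–(iii), $h=\lfloor T/2\rfloor$ and $X=\xi_{1:h}$ is uniform on $\{0,1\}^h$.

(i) For a permutation $\pi$ of $[h]$ let $\xi_{h+t}=\gamma\xi_{\pi(t)}$. This is a model. A greedy choice gives at least $h!/(2^h\lfloor h/2\rfloor!)\ge e^{cT\log T}$ permutations, any two of which differ in at least $h/2$ places. For two such models $\Delta(P_K,K')^r\ge\gamma^rh/(4T)$, so their nested distance is at least $\gamma/24$ by Lemma 1. All laws live on a common set of at most $2^T$ paths, and Lemma 2 applies.

(ii) Fix $k\ge1$ and put $R=\binom hk$. With independent standard normal variables $\zeta_{t,S}$, define

$$g_t(x):=R^{-1/2}\sum_{S\subset[h],\,|S|=k}\zeta_{t,S}\,(-1)^{\sum_{s\in S}x_s},\qquad t\in[h],\ x\in\{0,1\}^h.$$

If $x$ and $x'$ differ in $j$ places, the coordinates of $g(x)-g(x')$ are independent centered normal variables with variance at most $4kj/h$. We have $\Pr(\chi_h^2>9h)\le e^{-2h}$, and there are $4^h$ pairs $x,x'$. So, with probability at least $\frac12$, the map $g$ is $6\sqrt k$-Lipschitz for the Euclidean norms.

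On this event let $\bar g$ be $g$ truncated coordinatewise to $[0,1]$, and put $a=\gamma/(6\sqrt k)$. By Kirszbraun's theorem and another truncation, $a\bar g$ extends to a $\gamma$-Lipschitz map $F:[0,1]^h\to[0,a]^h$. Let $K_{h+t}(x)$ be uniform on $[F_t(x_{1:h}),F_t(x_{1:h})+\frac12]$. This is a model. Its law is at most $2^h$ times the law under which the second block is independent of $X$ and uniform on $[0,1]^h$.

For two independent, unconditioned copies $g,g'$ put

$$\varrho^2:=\frac1h\sum_t\mathbb E_X\big(\bar g_t(X)-\bar g'_t(X)\big)^2\le1.$$

Each $g_t(x)$ is standard normal, so $\mathbb E\varrho\ge\mathbb E\varrho^2=2c_0$ with an absolute constant $c_0>0$. By Parseval's identity, $\varrho$ is a $\sqrt{2/(hR)}$-Lipschitz function of $(\zeta,\zeta')$. Gaussian concentration gives

$$\Pr(\varrho\le c_0)\le\beta:=e^{-c_0^2hR/4}.$$

Draw $N=\lfloor(2\beta)^{-1/2}\rfloor$ independent copies, each conditioned on the Lipschitz event. Since $\binom N2\,4\beta<1$, with positive probability all pairs have $\varrho>c_0$. For two of the resulting models the defect is $a\varrho\sqrt{h/T}$, so their nested distance is at least $\gamma c_0/(24\sqrt k)$. This exceeds $4\varepsilon$ for $k=\lfloor(\gamma c_0/(100\varepsilon))^2\rfloor$. Lemma 2 gives $n(T,\varepsilon)\ge cR\ge T^{k/2}$ for large $T$.

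(iii) Take the $2^{2^h}$ maps $f$ of Lemma 3 with $q=2$ and $\mathcal Z=\{1/64,2/64,\dots,1\}$. Distinct vertices of the cube have unnormalized $\ell_r$-distance at least $1$. By McShane's theorem each $f$ therefore extends to a $1$-Lipschitz function $[0,1]^h\to[0,1]$. Let $\xi_{h+1}=f(X)$, and let $\xi_t=\xi_{t-1}$ afterwards. Then (1) holds with $\gamma=1$.

Under any admissible coupling of two such laws, the labels differ with probability at least $\frac12$. They are displayed during at least half of the stages. The nested distance is therefore at least $1/256$. Each law is at most $64$ times the law with an independent uniform label, and Lemma 2 applies.

(iv) Let $h=\lfloor T/4\rfloor$ and $q=\lfloor\gamma^h\rfloor$. Let $X=\xi_{1:h}$ be uniform on $\{1/q,\dots,1\}^h$, and let $Y=\xi_{h+1:2h}$ be independent of $X$ and uniform on $\{0,1\}^h$. Lemma 3 provides $2^{2^h}$ maps from $\{0,1\}^h$ to $\{1/64,\dots,1\}$. For large $T$ their number exceeds $16q^2$, so they can serve as the labels in a second application of the lemma. We obtain $2^{q^h}$ maps $F$. For two of them, conditioning on $(X,X')$ shows that $F(X)(Y)\ne F'(X')(Y')$ with probability at least $\frac14$ under every admissible coupling.

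Put $\xi_{2h+1}=F(X)(Y)/q$. Distinct histories are at distance at least $1/q$, so this rule has a $1$-Lipschitz extension. During the next $h$ stages let $\xi_t=\min\{1,q^{1/h}\xi_{t-1}\}$, and afterwards let $\xi_t=\xi_{t-1}$. This is a model, and the value $F(X)(Y)$ is displayed during at least a quarter of the stages. The mutual distances are at least $1/1024$, and the laws are dominated as in (iii). Hence $n(T,\varepsilon)\ge(q^h-1)/T\ge e^{cT^2}$. ∎

## 3. Selecting a model from observed paths.

We now construct a minimum distance rule in the spirit of Yatracos [23] and Baraud [6]. It compares transition laws along the observed histories. Its error is governed by $nT$ rather than $n$, which is essential for the logarithmic bound.

### 3.1. Two auxiliary results.

The first result provides the tests. For the quadratic cost, tests of this kind also appear in [24].

LEMMA 4. *For probability measures $\alpha,\beta$ on $\Xi$ there is a function $\varphi_{\alpha,\beta}:\Xi\to[-1,1]$, jointly measurable in $\alpha$, $\beta$, and its argument, such that for all $\mu$*

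$$2^{-r}\mathsf d(\alpha,\beta)^r+\int\varphi_{\alpha,\beta}\,\mathrm d\mu\le\mathsf d(\mu,\alpha)^r,\qquad 2^{-r}\mathsf d(\alpha,\beta)^r-\int\varphi_{\alpha,\beta}\,\mathrm d\mu\le\mathsf d(\mu,\beta)^r.$$

*Proof.* Kantorovich duality gives continuous $u,v$ with $u(a)+v(a')\le|a-a'|^r$ and $\int u\,\mathrm d\alpha=\int v\,\mathrm d\beta=\frac12\mathsf d(\alpha,\beta)^r$. Put $\varphi(z)=\inf_a\{|z-a|^r-2^{1-r}u(a)\}$. Since $2^{1-r}|a-a'|^r\le|z-a|^r+|z-a'|^r$, we have

$$2^{1-r}u(a)+\varphi(z)\le|z-a|^r,\qquad2^{1-r}v(a')-\varphi(z)\le|z-a'|^r.$$

Integration against optimal plans gives both inequalities, and Dirac measures $\mu$ show that $|\varphi|\le1$. The $r$-Lipschitz solutions form a nonempty subset of a fixed compact subset of $C(\Xi)$, with closed graph in $(\alpha,\beta)$. The Kuratowski–Ryll-Nardzewski theorem gives a measurable selection. ∎

The second result follows Marton's coupling argument [14] (cf. also [11]). Arrays of $n$ paths are normed by the $\ell_r$-average of their $nT$ entries.

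LEMMA 5. *Let $K$ be a model, and let $\nu\le p^{-1}P_K^{\otimes n}$ be a probability measure. Then $\nu$ and $P_K^{\otimes n}$ have a coupling with $L^r$-distance at most $\Gamma\big(\log(1/p)/(nT)\big)^{1/(2r)}$.*

*Proof.* Read the entries path by path, and couple the two conditional laws of each entry optimally. The recursion in the proof of Lemma 1, with $a_t^r$ averaged over the paths, bounds the distance by $\Gamma\Delta$. Here $\Delta^r$ is the $\nu$-expected average of $\mathsf d(\nu_{i,t},K_t(x_i))^r$, and $\nu_{i,t}$ is the conditional law of entry $(i,t)$ under $\nu$.

By Pinsker's inequality, each term is at most the square root of the corresponding relative entropy. By the chain rule, the expectations of these entropies add up to at most $\log(1/p)$. Jensen's inequality gives $\Delta^r\le(\log(1/p)/(nT))^{1/2}$. ∎

### 3.2. The oracle inequality.

Let $K^1,\dots,K^N$ be models, and let $\xi_1,\dots,\xi_n$ be the observed paths. For $j<k$ write $\alpha=K^j_t(\xi_i)$ and $\beta=K^k_t(\xi_i)$, and define

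$$\psi_{jk},\ \psi_{kj}:=\frac1{nT}\sum_{i,t}\Big(2^{-r}\mathsf d(\alpha,\beta)^r\pm\varphi_{\alpha,\beta}(\xi_{i,t})\Big),\tag{2}$$

with the plus sign for $\psi_{jk}$. Put $\psi_{jj}=0$. Let $\hat\jmath$ be the first index that minimizes $\max_k\psi_{jk}$.

THEOREM 1 (model selection in nested distance). *For independent paths from an arbitrary law $P$ on $\Xi^T$,*

$$\big\|\mathsf{dl}(P,P_{K^{\hat\jmath}})\big\|_{L^r}\le4\bar\Gamma\min_j\mathsf{dl}(P,P_{K^j})+3\bar\Gamma^2\Big(\frac{\log N}{nT}\Big)^{1/(2r)}.$$

*Proof.* Let the index $*$ attain the minimum $\rho$, and put $\theta=(\log N/(nT))^{1/(2r)}$. For an array $\mathbf x$ define

$$F_k(\mathbf x):=\Big(\frac1n\sum_i\mathsf D\big(K^*(x_i),K^k(x_i)\big)^r\Big)^{1/r}.$$

By (1), $F_k$ is $2\gamma$-Lipschitz. The definition of $\hat\jmath$ gives

$$2^{1-r}F_{\hat\jmath}(\boldsymbol\xi)^r=\psi_{*\hat\jmath}+\psi_{\hat\jmath*}\le2\max_k\psi_{*k}.$$

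Apply Lemma 4 with $\mu$ equal to the true conditional law of $\xi_{i,t}$. It yields

$$\psi_{*k}\le\frac1n\sum_i\mathsf D\big(\mathcal L(\xi_i),K^*(\xi_i)\big)^r+M_k,$$

where $M_k$ is an average of $nT$ martingale differences, each with conditional range of length at most $2$. Hoeffding's lemma gives $\mathbb Ee^{sM_k}\le e^{s^2/(2nT)}$, and hence $\mathbb E\max_kM_k\le\sqrt2\,\theta^r$. The first term has mean $\Delta(P,K^*)^r$. By Lemma 1,

$$\|F_{\hat\jmath}(\boldsymbol\xi)\|_{L^r}\le2(1+\gamma)\rho+3\theta.$$

Couple the sample with an array $\boldsymbol\eta\sim P_{K^*}^{\otimes n}$ at $L^r$-distance at most $\rho$. Then $\|F_{\hat\jmath}(\boldsymbol\eta)\|_{L^r}\le(2+4\gamma)\rho+3\theta$.

It remains to remove the dependence between $\hat\jmath$ and $\boldsymbol\eta$. For $p_k=\Pr(\hat\jmath=k)>0$ let $\nu_k$ be the law of $\boldsymbol\eta$ given $\hat\jmath=k$. By Lemma 5,

$$\Delta(P_{K^*},K^k)=\|F_k(\boldsymbol\eta)\|_{L^r}\le\|F_k\|_{L^r(\nu_k)}+2\gamma\Gamma\Big(\frac{\log(1/p_k)}{nT}\Big)^{1/(2r)}.$$

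Take the $\ell_r$-norm with weights $p_k$, and use $\sum_kp_k\sqrt{\log(1/p_k)}\le\sqrt{\log N}$. This gives

$$\|\Delta(P_{K^*},K^{\hat\jmath})\|_{L^r}\le(2+4\gamma)\rho+(3+2\gamma\Gamma)\theta.$$

The assertion follows, because $\mathsf{dl}(P,P_{K^{\hat\jmath}})\le\rho+\Gamma\Delta(P_{K^*},K^{\hat\jmath})$. ∎

## 4. Covering numbers in nested distance.

For $\varepsilon\le\frac12$, let $N(\varepsilon)$ be the least number of models such that every $P_K$ is within nested distance $\varepsilon$ of one of their laws. If every $P_K$ is within $\varepsilon/2$ of one of $N$ arbitrary processes, then $N(\varepsilon)\le N$ by the triangle inequality.

### 4.1. Discretization of the transitions.

For $\delta\le\frac12$ divide $\Xi$ into $M=\lceil1/\delta\rceil^m$ equal cubes, and let $\Xi_\delta$ be the set of their centers. Put $b=\lceil M(2/\delta)^r\rceil$. Let $\mathcal A$ be the set of measures that give mass $1/b$ to each entry of a list of $b$ points of $\Xi_\delta$, repetitions allowed. We fix one list for each such measure.

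Moving mass to the centers costs at most $\delta/2$, and so does rounding the weights. Thus every $\mu$ has a nearest element $\langle\mu\rangle\in\mathcal A$ with $\mathsf d(\mu,\langle\mu\rangle)\le\delta$. By Birkhoff's theorem, the lists of $a,a'\in\mathcal A$ are optimally coupled by a permutation matrix $\Pi_{a,a'}$. We choose $\Pi_{a,a}=I$ and $\Pi_{a',a}=\Pi_{a,a'}^\top$.

PROPOSITION 2. *For all $\gamma$ and $r$, $\log N(\varepsilon)\le(\Gamma/\varepsilon)^{CT}$.*

*Proof.* Take $\delta=\varepsilon/((2+\gamma)\Gamma)$, and record $\langle K_t(x)\rangle$ for all $t$ and all $x\in\Xi_\delta^T$. Two models with the same record satisfy $\mathsf D(K(x),K'(x))\le(2+\gamma)\delta$ for every $x$. By Lemma 1 their laws are within $\varepsilon$. There are at most $|\mathcal A|^{TM^T}$ records, and $|\mathcal A|\le(b+1)^M$. ∎

This argument approximates the transitions at all histories. For $\gamma<1$ we do far better by approximating them only in the mean along the process.

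### 4.2. The order $r=2$.

We grow a tree together with a random perturbation of its paths. Transitions that are insensitive to the perturbation form a set of small entropy, and we choose approximations that preserve this insensitivity.

Put $\eta=\delta^2$. A *perturbation* of $[b]^t$ is a matrix $S_t$ obtained from $S_0=1$ by the recursion

$$S_t\big((u,i),(u',i')\big)=S_{t-1}(u,u')\Big(\frac\eta b+(1-\eta)\,\Pi_{g_t(u),g_t(u')}(i,i')\Big)\tag{3}$$

for some maps $g_t:[b]^{t-1}\to\mathcal A$. It is symmetric and stochastic. Given a perturbation $S$, let $U$ be uniform, and let $U'$ have conditional law $S(U,\cdot)$. The *sensitivity* of $f:[b]^t\to\mathcal A$ is

$$\sigma(f):=\|\mathsf d(f(U),f(U'))\|_{L^2}.$$

LEMMA 6. *Let $r=2$, and let $S$ be a perturbation of $[b]^t$ with $t\le T$. The maps $[b]^t\to\mathcal A$ can be divided into at most $\exp\big((T/\delta)^{C\ell(\delta)/\delta^2}\big)$ classes such that, within a class,*

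$$\|\mathsf d(f(U),g(U))\|_{L^2}\le\sigma(f)+\sigma(g)+\delta.\tag{4}$$

*Proof.* We first show that $S$ has few large eigenvalues, whatever the permutations are. Let $\bar\Pi$ be the $b\times b$ matrix with entries $1/b$. A product of $j$ matrices of the form $\eta\bar\Pi+(1-\eta)\Pi$ equals

$$\big(1-(1-\eta)^j\big)\bar\Pi+(1-\eta)^j\Pi'$$

with a permutation matrix $\Pi'$. Its trace is at most $1+be^{-\eta j}$. Expand $\operatorname{tr}S_t^j$ over closed walks and sum over the last coordinate first. This gives $\operatorname{tr}S_t^j\le(1+be^{-\eta j})\operatorname{tr}S_{t-1}^j$. For the least even $j\ge\log(bT)/\eta$ we obtain $\operatorname{tr}S^j\le e$. Hence the number of eigenvalues of modulus above $\tau\in(0,1)$ satisfies

$$R(\tau)\le e\,\tau^{-2-\log(bT)/\eta}.\tag{5}$$

Let $E_\tau$ be the orthogonal projection onto the corresponding eigenspaces. It acts coordinatewise on vector-valued maps.

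Suppose that $m=1$. Sorting the lists embeds $\mathcal A$ isometrically in the unit ball of $\mathbb R^b$ with the normalized Euclidean norm. Therefore

$$\sigma(f)^2=2\langle f,(I-S)f\rangle\ge\|f-E_{1/2}f\|_{L^2}^2.$$

The maps $E_{1/2}f$ lie in a unit ball of dimension $bR(\frac12)$. Divide this ball into at most $(5/\delta)^{bR(1/2)}$ sets of diameter at most $\delta$, and classify $f$ by the set containing $E_{1/2}f$. Then (4) holds.

For general $m$, regard $f(u)$ as a probability vector in Euclidean $\mathbb R^M$. Then $Sf(u)$ is a probability vector too, and convexity gives $\|\mathsf d(f,Sf)\|_{L^2}\le\sigma(f)$. Put $\tau=\delta^2/(3\sqrt M)$. Classify $f$ by the position of $E_\tau f$ among at most $(5/\tau)^{MR(\tau)}$ sets of diameter at most $\tau$. Within a class, $\|Sf-Sg\|_{L^2}\le\tau+2\tau$. Since $\mathsf d^2$ is bounded by total variation,

$$\mathbb E\,\mathsf d(Sf,Sg)^2\le3\tau\sqrt M=\delta^2,$$

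and (4) follows. In both cases (5) gives the stated number of classes. ∎

PROPOSITION 3. *If $\gamma<1$ and $r=2$, then $\log N(\varepsilon)\le(T/\varepsilon)^{C\ell(\varepsilon)/\varepsilon^2}$.*

*Proof.* For every perturbation fix a partition as in Lemma 6. In every class fix a representative *of least sensitivity*.

Given a model $K$, we construct a process $y$ on the uniform space $[b]^T$. Suppose that $y_{1:t-1}$ and $S_{t-1}$ are defined. Put $f_t(u)=\langle K_t(y(u))\rangle$ for $u\in[b]^{t-1}$, and let $g_t$ be the representative of its class. Let $y_t(u,i)$ be the $i$th point in the list of $g_t(u)$, and define $S_t$ by (3). Then $\mathcal L_t(y)=g_t$.

The representatives available at stage $t$ are determined by $g_1,\dots,g_{t-1}$. As $K$ varies, at most $\exp\big(T(T/\delta)^{C\ell(\delta)/\delta^2}\big)$ different processes therefore arise.

To bound the error, take the pair $(U,U')$ belonging to $S_T$. Its initial segments are the pairs belonging to the $S_t$. Put

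$$s=\|y(U)-y(U')\|_{L^2},\qquad\bar\sigma^2=\frac1T\sum_t\sigma(f_t)^2.$$

By (3) and the choice of the representatives,

$$\mathbb E|y_t(U)-y_t(U')|^2\le\eta+\sigma(g_t)^2\le\delta^2+\sigma(f_t)^2,$$

so $s\le\delta+\bar\sigma$. On the other hand, (1) gives $\bar\sigma\le2\delta+\gamma s$. Hence $\bar\sigma\le3\delta/(1-\gamma)$. By (4),

$$\Delta(y,K)\le2\bar\sigma+2\delta\le\frac{8\delta}{1-\gamma}.$$

For $\delta=(1-\gamma)^2\varepsilon/16$, Lemma 1 gives $\mathsf{dl}(y,P_K)\le\varepsilon/2$. ∎

### 4.3. The orders $r\ne2$.

We first represent the process, approximately, as a Lipschitz function of independent noise. For $m>1$ this needs care, because a family of measures cannot in general be coupled optimally all at once.

LEMMA 7. *Let $\gamma<1$ and $\delta\le\frac12$. There is a number $L$, independent of $T$, with the following property. For every model $K$ there is a map $\Phi:[0,1]^T\to\Xi^T$ such that $\Phi_t(u)$ depends on $u_{1:t}$ only,*

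$$\|\Phi(u)-\Phi(u')\|\le L\|u-u'\|,\qquad\text{and}\qquad\Delta(\Phi(U),K)\le\frac{6\delta}{1-\gamma}$$

*for $U$ uniform on $[0,1]^T$.*

*Proof.* See Appendix A. ∎

PROPOSITION 4. *If $\gamma<1$ and $r\neq2$, then $\log N(\varepsilon)\le C_\varepsilon T\log T$.*

*Proof.* Take $\delta=(1-\gamma)^2\varepsilon/24$, and compose $\Phi$ with the normal distribution function in each coordinate. We obtain a nonanticipative, $L$-Lipschitz function $\Psi$ of a standard normal vector $Z\in\mathbb R^T$ with $\mathsf{dl}(\Psi(Z),P_K)\le\varepsilon/4$.

Fix one of the $m$ components, and let $f_t:\mathbb R^T\to[0,1]$ be this component of $\Psi_t$. Almost everywhere, the matrix $(\partial_sf_t)_{t,s}$ has norm at most $L$ as an operator on $\ell_r$. Its columns thus have $\ell_r$-norm at most $L$, and its rows have $\ell_{r'}$-norm at most $L$, where $1/r+1/r'=1$. Since $r\ne2$, we can choose $p\in(1,2)$ with $p\ge\min\{r,r'\}$. Then

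$$\sum_{s,t}|\partial_sf_t|^p\le L^pT.$$

Put $\kappa=(\varepsilon/4)^r/(4m)$ and $I=L^p/\kappa$. For all but at most $\kappa T$ stages, $f=f_t$ satisfies $\sum_s\|\partial_sf\|_{L^p}^p\le I$. To such an $f$ we apply Friedgut's argument [12] in Gaussian space.

Let $\hat f(\alpha)$ be the coefficients of $f$ in the orthonormal Hermite basis. Since $|\partial_sf|\le L$,

$$\sum_\alpha|\alpha|\hat f(\alpha)^2=\sum_s\|\partial_sf\|_{L^2}^2\le L^{2-p}I.$$

The terms of degree above $k=\lceil L^{2-p}I/\kappa^2\rceil$ therefore have $L^2$-norm at most $\kappa$ in total. Nelson's inequality [16] states that $\sum_\alpha(p-1)^{|\alpha|}\hat g(\alpha)^2\le\|g\|_{L^p}^2$. With $g=\partial_sf$ it gives

$$\sum_{|\alpha|\le k,\ \alpha_s\ge1}\hat f(\alpha)^2\le(p-1)^{-k}\|\partial_sf\|_{L^p}^2.\tag{6}$$

Define $\theta$ by $(p-1)^{-k}\theta^{2-p}I=\kappa^2$, and let $V=\{s:\|\partial_sf\|_{L^p}>\theta\}$. Then $V\subset[t]$ and $|V|\le I/\theta^p$. The sum of (6) over $s\notin V$ is at most $\kappa^2$. Hence $f$ is within $2\kappa$, in $L^2$, of a polynomial of degree at most $k$ in $(Z_s)_{s\in V}$ with norm at most $1$.

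For each $V$, these polynomials have a $\kappa$-net whose size does not depend on $T$. There are at most $(T+1)^{I/\theta^p}$ sets $V$. Replace $f_t$ by a net element within $3\kappa$, truncated to $[0,1]$. At the exceptional stages replace it by $0$. Doing this for all components gives a nonanticipative map $\tilde\Psi$ from a fixed list of at most $e^{C_\varepsilon T\log T}$ maps.

All differences are bounded by $1$, so $\mathbb E\|\Psi(Z)-\tilde\Psi(Z)\|^r\le m(3\kappa+\kappa)=(\varepsilon/4)^r$. Driving both processes by the same $Z$ is an admissible coupling. Thus $\mathsf{dl}(\tilde\Psi(Z),P_K)\le\varepsilon/2$. ∎

## 5. The sample complexity as a function of the horizon.

We can now state the main theorem.

THEOREM 2 (the number of paths needed in nested distance). *Consider the processes in $[0,1]^m$ that satisfy* (1). *There is $\varepsilon_0=\varepsilon_0(m,r,\gamma)>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $T\ge T_0(\varepsilon)$.*

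(i) *If $\gamma<1$ and $r\ne2$, then $c\log T\le n(T,\varepsilon)\le C_\varepsilon\log T$.*

(ii) *If $\gamma<1$ and $r=2$, then $T^{c/\varepsilon^2}\le n(T,\varepsilon)\le T^{C\ell(\varepsilon)/\varepsilon^2}$, where $\ell(\varepsilon)=1$ for $m=1$ and $\ell(\varepsilon)=\log(1/\varepsilon)$ for $m\ge2$.*

(iii) *If $\gamma=1$, then $e^{cT}\le n(T,\varepsilon)\le e^{CT\log T}$.*

(iv) *If $\gamma>1$, then $e^{cT^2}\le n(T,\varepsilon)\le e^{CT^2}$.*

*Proof.* The lower bounds are Proposition 1. For the upper bounds, apply Theorem 1 to a minimal net of radius $\varepsilon/(12\bar\Gamma)$. The expected error is at most $2\varepsilon/3$ as soon as

$$n\ge\Big(\frac{9\bar\Gamma^2}{\varepsilon}\Big)^{2r}\,\frac1T\,\log N\Big(\frac{\varepsilon}{12\bar\Gamma}\Big).\tag{7}$$

We may assume $T\ge1/\varepsilon$. If $\gamma<1$, then $\bar\Gamma\le2/(1-\gamma)$, and Propositions 4 and 3 give (i) and (ii). If $\gamma=1$, then $\Gamma=T$, and if $\gamma>1$, then $\Gamma\le T\gamma^T$. Proposition 2 then gives (iii) and (iv). ∎

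*Remark* 3 (the exceptional order). On the cube, the nested distances of different orders bound each other up to powers, uniformly in $T$. The special role of $r=2$ therefore comes from condition (1) and not from the loss. A Euclidean contraction, such as a scaled rotation, can make every later state depend appreciably on a combination of many earlier shocks. The proof of Proposition 4 shows that for $r\ne2$ most states are essentially determined by boundedly many shocks.

*Remark* 4 (the cost of the filtration). In the Wasserstein distance for $\|\cdot\|$, the empirical measure of any law on $\Xi^T$ has expected error at most $\delta+(M^T/n)^{1/(2r)}$, as rounding to $\Xi_\delta^T$ shows. So $e^{C_\varepsilon T}$ paths always suffice there. The exponent $T^2$ in (iv) is due to the information structure.

*Remark* 5 (the accuracy). The constant $C_\varepsilon$ obtained in (i) is very large, and it cannot be polynomial in $1/\varepsilon$. To see this, split the horizon into blocks, each consisting of $k$ fair bits followed by $\gamma$ times a Boolean function of them. Extend these functions as in the proof of Proposition 1(iii). The Gilbert–Varshamov bound gives $2^{cT2^k/k}$ such models whose function tables differ in at least a quarter of their entries. By Lemma 1 their mutual distances are at least $ck^{-1/r}$. Lemma 2 yields $n(T,\varepsilon)\ge\exp(c\varepsilon^{-r})$ for small $\varepsilon$ and all $T\ge C\varepsilon^{-r}$. This applies to our $C_\varepsilon$, since the upper bound in (i) is proved for all $T\ge2$.

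## 6. Scenario trees from the selected model.

The selected model specifies a transition law at every history, observed or not. The forward construction of [19, Algorithm 1] can therefore be applied to it.

---

**Algorithm 1.** A scenario tree of accuracy $\varepsilon\le\frac12$ from $n$ paths, given $r$ and $\gamma$.

- **Candidates.** Fix a minimal net of models of radius $\varepsilon/(12\bar\Gamma)$. It does not depend on the data.
- **Selection.** Compute the statistics (2) and select $\hat K=K^{\hat\jmath}$.
- **Successors.** Put $\delta=\varepsilon/(3\Gamma)$. Starting at the root, give the node with history $x_{1:t-1}$ the successors and probabilities of $\langle\hat K_t(x)\rangle$.

---

COROLLARY 1. *The tree $\tilde P$ of Algorithm* 1 *has at most $\lceil3\Gamma/\varepsilon\rceil^m$ successors per node. If $n$ satisfies* (7), *then for independent paths from an arbitrary law $P$ on $\Xi^T$,*

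$$\mathbb E\,\mathsf{dl}(P,\tilde P)\le4\bar\Gamma\inf_K\mathsf{dl}(P,P_K)+\varepsilon.$$

*In particular, trees attain all upper bounds of Theorem* 2. *For $\gamma<1$, the branching number and the factor $4\bar\Gamma$ are bounded independently of $T$.*

*Proof.* We have $\Delta(\tilde P,\hat K)\le\delta$, so $\mathsf{dl}(\tilde P,P_{\hat K})\le\varepsilon/3$ by Lemma 1. Add the bound of Theorem 1. ∎

By Remark 1, this one tree approximates the optimal values of all convex programs with a given Lipschitz constant simultaneously.

*Example* 1. Let $\xi_t=G_t(\xi_{1:t-1},U_t)\in\Xi$ with independent shocks $U_t$, and suppose that

$$\mathbb E|G_t(x,U_t)-G_t(x',U_t)|\le\sum_{s<t}a_{ts}|x_s-x'_s|,\qquad\sum_ta_{ts}\le\gamma<1\quad\text{for all }s.$$

Then (1) holds with $r=1$. The functions $G_t$, the laws of the shocks, and the coefficients $a_{ts}\ge0$ may all be unknown and different at every stage, and arbitrarily long lags may occur. Still, $C_\varepsilon\log T$ paths suffice.

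*Example* 2. Let $P$ be uniform on $[0,1]^T$. It satisfies (1) for every $\gamma$. A ball of radius $\rho$ for $\|\cdot\|$ has volume at most $(2\rho T)^T/T!\le(2e\rho)^T$. Taking $\rho=1/(4e)$ shows that every law on at most $2^{T-1}$ paths has Wasserstein distance at least $1/(8e)$ from $P$.

For $n\le2^{T-1}$ this applies to the empirical measure and to the adapted empirical measure of [5]. Convolution with noise of $L^r$-norm $h$ reduces the bound by at most $h$. Thus neither these estimators nor their small-bandwidth smoothings can achieve (i) or (ii). For this $P$, an accurate tree built from polynomially many paths must have exponentially more leaves than there are observations. A surplus of leaves was already noticed numerically in [19, Example 2].

## 7. Summary.

For bounded processes satisfying the joint Lipschitz condition (1), the amount of data needed for a fixed nested distance per stage changes abruptly at $\gamma=1$. Below this value, logarithmically many paths in $T$ are necessary and sufficient, except in the Euclidean case, where the number is polynomial. At and above it, no method avoids exponential growth. The upper bounds are attained by scenario trees, and for $\gamma<1$ they tolerate violations of the model assumption uniformly in the horizon.

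The results concern data and not computation, since Algorithm 1 searches a very large net. We leave open whether an efficient procedure exists. Also open are the size of $C_\varepsilon$, the factor $\log(1/\varepsilon)$ for $r=2$ and $m\ge2$, and the factor $\log T$ in the exponent at $\gamma=1$.

## Appendix A. Proofs.

*Proof of Lemma* 7. We use a Picard iteration in which only consecutive iterates have to be coupled well. Choose $J$ with $\gamma^J\le\delta$. Order the set $\mathcal A$ of section 4.1, and put $A=|\mathcal A|$.

*Samplers.* For every word $a_1\dots a_j$ over $\mathcal A$ with $j\le J$, choose recursively an ordering $z_{a_1\dots a_j}:[b]\to\Xi$ of the list of $a_j$. For $j\ge2$ choose it so that pairing $z_{a_1\dots a_{j-1}}(i)$ with $z_{a_1\dots a_j}(i)$ is an optimal coupling of $a_{j-1}$ and $a_j$.

For $v\in[0,1)$ let $a(\mu,v)$ be the first $a\in\mathcal A$ with $\mathsf d(\mu,a)\le(1+v)\delta$. Write $u\in[0,1)$ as $u=(i-1+v)/b$, and define

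$$H_j(\mu_1,\dots,\mu_j;u):=z_{a(\mu_1,v)\dots a(\mu_j,v)}(i).$$

Extend $H_j$ periodically in $u$. For uniform $u$, the variables $i$ and $v$ are independent and uniform. Conditioning on $v$ shows that the law of $H_j$ is within $2\delta$ of $\mu_j$, and that

$$\|H_j-H_{j-1}\|_{L^r(\mathrm du)}\le\mathsf d(\mu_j,\mu_{j-1})+4\delta.$$

The map $v\mapsto a(\mu,v)$ is monotone, so $H_j$ has at most $B=b(JA+1)$ jumps per period. Moreover, $a(\mu,v)\ne a(\mu',v)$ forces $(1+v)\delta$ to lie between $\mathsf d(\mu,a)$ and $\mathsf d(\mu',a)$ for some $a$. Such $v$ have measure at most $A\,\mathsf d(\mu,\mu')/\delta$. Therefore

$$\int_0^1|H_j(\boldsymbol\mu;u)-H_j(\boldsymbol\mu';u)|\,\mathrm du\le\frac A\delta\sum_{l\le j}\mathsf d(\mu_l,\mu_l').$$

*Smoothing.* Put $w=\delta^r/B$ and

$$\bar H_j(\boldsymbol\mu;u):=\frac1w\int_u^{u+w}H_j(\boldsymbol\mu;s)\,\mathrm ds\in\Xi.$$

The functions $\bar H_j$ and $H_j$ differ on a set of measure at most $\delta^r$, so their $L^r$-distance is at most $\delta$. Consequently,

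$$\mathsf d(\operatorname{law}\bar H_j,\mu_j)\le3\delta,\qquad\|\bar H_j-\bar H_{j-1}\|_{L^r(\mathrm du)}\le\mathsf d(\mu_j,\mu_{j-1})+6\delta.\tag{8}$$

With $\Lambda=A/(\delta w)$ we also have the pointwise bound

$$|\bar H_j(\boldsymbol\mu;u)-\bar H_j(\boldsymbol\mu';u')|\le\Lambda\Big(|u-u'|+\sum_{l\le j}\mathsf d(\mu_l,\mu_l')\Big).\tag{9}$$

*Iteration.* Define nonanticipative maps on $[0,1]^T$ by $y^0=0$ and

$$y^j_t(u):=\bar H_j\big(K_t(y^0(u)),\dots,K_t(y^{j-1}(u));u_t\big),\qquad j=1,\dots,J.$$

By (1) and (9), their Lipschitz constants satisfy $L_0=0$ and $L_j\le\Lambda(1+\sum_{l<j}L_l)$. Thus $L_J\le L:=(1+\Lambda)^J$, which does not depend on $T$.

The measures in the definition of $y^j_t$ depend on $u_{1:t-1}$ only, so (8) applies conditionally on $U_{1:t-1}$. Together with (1) it gives

$$\|y^j-y^{j-1}\|_{L^r}\le\gamma\|y^{j-1}-y^{j-2}\|_{L^r}+6\delta\qquad(j\ge2).$$

Hence $\|y^J-y^{J-1}\|_{L^r}\le\gamma^{J-1}+6\delta/(1-\gamma)$. Finally, $\mathcal L_t(y^J)$ is within $3\delta$ of $K_t(y^{J-1})$, so

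$$\Delta(y^J,K)\le3\delta+\gamma\|y^J-y^{J-1}\|_{L^r}\le4\delta+\frac{6\gamma\delta}{1-\gamma}\le\frac{6\delta}{1-\gamma}.$$

Take $\Phi=y^J$. ∎

## REFERENCES

[1] B. Acciaio and S. Hou, *Convergence of adapted empirical measures on $\mathbb R^d$*, Ann. Appl. Probab., 34 (2024).

[2] B. Acciaio, S. Hou, and G. Pammer, *Estimating causal distances with non-causal ones*, arXiv:2506.22421, 2025.

[3] P. Alquier and P. Doukhan, *Empirical concentration for chains with infinite memory*, arXiv:2610.32265, 2026.

[4] T. Austin, *On the failure of concentration for the $\ell_\infty$-ball*, Israel J. Math., 211 (2016), pp. 221–238.

[5] J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel, *Estimating processes in adapted Wasserstein distance*, Ann. Appl. Probab., 32 (2022), pp. 529–550.

[6] Y. Baraud, *Tests and estimation strategies associated to some loss functions*, Probab. Theory Related Fields, 180 (2021), pp. 799–846.

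[7] D. Bartl, M. Beiglböck, and G. Pammer, *The Wasserstein space of stochastic processes*, arXiv:2104.14245, 2021.

[8] D. Bartl and S. Eckstein, *Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models*, arXiv:2510.09270, 2025.

[9] I. Benjamini, D. Ellis, E. Friedgut, N. Keller, and A. Sen, *Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori*, Random Structures Algorithms, 49 (2016), pp. 253–279.

[10] P. Bizeul and B. Klartag, *Entropy and learning of Lipschitz functions under log-concave measures*, arXiv:2509.10355, 2025.

[11] H. Djellout, A. Guillin, and L. Wu, *Transportation cost-information inequalities and applications to random dynamical systems and diffusions*, Ann. Probab., 32 (2004), pp. 2702–2732.

[12] E. Friedgut, *Boolean functions with low average sensitivity depend on few coordinates*, Combinatorica, 18 (1998), pp. 27–35.

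[13] M. Glanzer, G. Ch. Pflug, and A. Pichler, *Incorporating statistical model error into the calculation of acceptability prices of contingent claims*, Math. Program., 174 (2019), pp. 499–524.

[14] K. Marton, *Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration*, Ann. Probab., 24 (1996), pp. 857–866.

[15] R. Mirkov and G. Ch. Pflug, *Tree approximations of dynamic stochastic programs*, SIAM J. Optim., 18 (2007), pp. 1082–1105.

[16] E. Nelson, *The free Markoff field*, J. Funct. Anal., 12 (1973), pp. 211–227.

[17] D. S. Ornstein and B. Weiss, *How sampling reveals a process*, Ann. Probab., 18 (1990), pp. 905–930.

[18] G. Ch. Pflug and A. Pichler, *A distance for multistage stochastic optimization models*, SIAM J. Optim., 22 (2012), pp. 1–23.

[19] G. Ch. Pflug and A. Pichler, *From empirical observations to tree models for stochastic optimization: Convergence properties*, SIAM J. Optim., 26 (2016), pp. 1715–1740.

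[20] G. Ch. Pflug and A. Pichler, *Approximation of multistage stochastic processes*, arXiv:2611.35763, 2026.

[21] A. M. Vershik, *Theory of decreasing sequences of measurable partitions*, St. Petersburg Math. J., 6 (1995), pp. 705–761.

[22] C. Villani, *Optimal Transport: Old and New*, Springer, Berlin, 2009.

[23] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist., 13 (1985), pp. 768–774.

[24] *Learning a distribution can be exponentially easier than learning its score*, preprint, arXiv:2612.27425, 2026.
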